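# The Optimal Condition Number of Unweighted Sparsifiers of Simple Graphs with $n+s$ Edges, $n^{1/5}\le s\le n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unweighted sparsifier of a graph $G$ is a spanning subgraph $H$ whose edges are not reweighted. Let $G$ be a connected simple unweighted graph on $n$ vertices, and let $n^{1/5}\le s\le n$. We give a deterministic polynomial-time algorithm that finds such an $H$ with fewer than $n+s$ edges and
$$\frac{x^TL_Gx}{\kappa}\le x^TL_Hx\le x^TL_Gx\quad\text{for all }x,\qquad \kappa=O\big(n^{7/4}s^{-3/4}\big).$$
We prove that this order is optimal in the worst case. Thus, for $n^{-4/5}\le\varepsilon\le1$, the best guarantee with $(1+\varepsilon)n$ edges is $\Theta(n/\varepsilon^{3/4})$, whereas column selection gives $O(n/\varepsilon^2)$. For simple graphs with at most $m$ edges, where $2(n+s)\le m\le n^2$, the best guarantee is $\min\{m/s,\,(n^5m/s^3)^{1/4}\}$ up to a factor $O(\log n)$, provided that $s\ge n^{1/4}$ or $m\le n^{10/7}$.

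## 1. Introduction

Batson, Spielman and Srivastava [4] showed that every graph is spectrally close to a reweighted subgraph with linearly many edges. When an edge can only be kept or discarded, reweighting is not available. Anderson, Gu and Melgaard [2] studied this unweighted problem. They gave a greedy algorithm that selects columns of an orthogonal factor of the incidence matrix, and they asked whether its spectral bound can be improved. For simple unweighted graphs, we determine the best possible bound over most of the range of parameters.

All graphs are unweighted unless stated otherwise. For a real or vector-valued function $f$ on the vertices, put
$$\mathcal E_G(f)=\sum_{uv\in E(G)}\|f(u)-f(v)\|^2 .$$
For real $f$ this equals $f^TL_Gf$, where $L_G$ is the Laplacian.

**Definition 1.1.** Let $G$ be a connected graph on $n$ vertices and let $s\ge1$ be an integer. An **$s$-sparsifier** of $G$ is a connected spanning subgraph $H$ with at most $n-2+s$ edges. Its **condition number** $\kappa(G,H)$ is the least $\kappa$ with $L_G\preceq\kappa L_H$.

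The inequality $L_H\preceq L_G$ is automatic, and a $1$-sparsifier is a spanning tree. Throughout, $m$ is an upper bound on the number of edges, $2\le n\le m\le n^2$, and
$$d=\frac mn,\qquad \Phi=\min\left\{\frac ms,\ \Big(\frac{n^5m}{s^3}\Big)^{1/4}\right\}.$$
The letters $C$ and $c$ denote positive absolute constants.

The bound of [2] has order $nm/s^2$ for $2\le s\le n$. Related results for general matrices appear in [3, 10]. For $s=1$, the condition number is at most the total stretch of the tree, an observation of Boman and Hendrickson (see [11]). Low-stretch trees [1, 7] therefore give $O(m\log n)$. Kolla, Makarychev, Saberi and Teng [9] obtained reweighted sparsifiers by adding edges to such a tree with the barrier method; see also [8].

The first term of $\Phi$ is the unweighted counterpart of the result of [9]. Our main contributions are the second term and the matching lower bounds. The second term exploits a property that column selection does not see: in a simple graph, a cut with many edges must involve many vertices.

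Section 2 describes the algorithm and states the results. Section 3 analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 makes comparisons with other methods, and Section 6 records what remains open.

## 2. The Partition and Augment Algorithm

Call the parameters **dense** if $m^3\ge n^5s$, which is when $\Phi$ equals its second term. In that case put $q=\sqrt{ds}$ and $D=\sqrt{n/q}$. Since $n^2s\le d^3$ and $d\le n$, we have
$$D\ge1,\qquad nD\le \frac mq,\qquad \Phi=\frac{mD}{q}=\frac{qnD}{s}. \tag{2.1}$$

In a graph on $k$ vertices, call a vertex set $S$ **$p$-sparse** if $0<|S|\le k/2$ and at most $p|S|$ edges leave it. The **branches** of a rooted spanning tree are the components left after deleting the root. The **volume** of a vertex set is the sum of its degrees.

The algorithm cuts $O(qn)$ edges so that each remaining piece has a tree of depth $O(D)$ whose branches have volume about $m/q$. The edges inside pieces then cost about $mD/q$. The cut edges have total stretch about $qnD$, and the spare edges divide this cost by $s$. By (2.1), the two costs balance.

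**Algorithm: Partition and Augment**

*Input:* a connected simple graph $G=(V,E)$, and $m,s$. *Output:* an $s$-sparsifier $H$.

1. If the parameters are not dense, make each vertex a piece. Otherwise start with the single piece $V$. To each piece $X$ with $k\ge2$ vertices, apply Lemma 3.2 to $G[X]$ with $p=q(k/n)^{1/3}$. If it returns a $p$-sparse set $S$, replace $X$ by $S$ and $X\setminus S$. If it returns a rooted tree, keep the piece and the tree.
2. Extend these trees to a spanning tree $T$ by Lemma 3.3, with the anchors specified in Section 3.4.
3. Add at most $s-1$ edges between pieces by the greedy rule of Lemma 3.4.

**Theorem 2.1.** *Let $G$ be a connected simple graph with $n$ vertices and at most $m$ edges, and let $1\le s\le m$.*

*(a) $G$ has an $s$-sparsifier with $\kappa\le C\Phi\log n$. One with $\kappa=O(\Phi\log n\log\log n)$ can be found in deterministic polynomial time.*

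*(b) If $m^3\ge n^5s$ and $ms\ge n^2\ln^7n$, then one with $\kappa\le C\Phi$ can be found in deterministic polynomial time.*

**Theorem 2.2.** *Let $2(n-2+s)\le m\le n^2$, and suppose that $s$ lies outside the window*
$$n/d^2<s<\min\{d^{1/3},\,(n^2/d)^{1/5}\}. \tag{2.2}$$
*Then there is a connected simple graph with $n$ vertices and at most $m$ edges all of whose $s$-sparsifiers have $\kappa\ge c\Phi$.*

The window is empty when $m\le n^{10/7}$, and it never contains an $s\ge n^{1/4}$. Taking $m=n^2$ gives the result in the title.

**Corollary 2.3.** *For $n^{1/5}\le s\le n$,*
$$\max_G\ \min_H\ \kappa(G,H)=\Theta\big(n^{7/4}s^{-3/4}\big),$$
*where $G$ ranges over connected simple graphs on $n$ vertices and $H$ over the $s$-sparsifiers of $G$.*

## 3. Correctness and Performance of the Algorithm

We use two known theorems.

**Low-stretch trees.** Every connected multigraph with at most $n^2$ edges has a spanning tree in which the distance between the ends of an edge, averaged over all edges, is at most $\Lambda$. Abraham and Neiman [1] achieve $\Lambda=O(\log n\log\log n)$ in deterministic polynomial time. Hajiaghayi [7] proves existence with $\Lambda=O(\log n)$. Parallel edges are handled by subdividing every edge once. We use [7] only to remove the $\log\log n$ from the existence statement in Theorem 2.1(a).

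**Confluent flows** [6]. Consider a digraph with $j$ sinks and nonnegative supplies at its vertices. Suppose the supplies can be sent fractionally to the sinks with at most $U$ units passing through each vertex, counting its own supply. Then one can choose in polynomial time a single outgoing arc at each non-sink so that all supplies reach the sinks and each sink receives at most $(1+\ln j)U$.

### 3.1. Shallow trees with light branches

**Lemma 3.1.** *Let $X$ be a connected simple graph on $k\ge2$ vertices, all of degree greater than $p>0$, and let $\rho$ be a vertex. Let $\mu\ge0$ be integer supplies on $X-\rho$ with total $M$. Let $U$ be a positive integer with $U\ge\max\mu$ and $U\ge8M/p$. In polynomial time one can find either a $p$-sparse set or both of the following:*

- *an integer function $0\le\psi\le32\sqrt{k/p}$ that equals $0$ exactly at $\rho$ and $1$ exactly at the neighbors of $\rho$;*
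- *an integral flow of the supplies to $\rho$ that moves only in directions of strictly decreasing $\psi$, with at most $U$ units leaving each vertex.*

*Proof.* Suppose first that no flow respects the vertex capacities. By max-flow min-cut, there is a set $Z\not\ni\rho$ such that $Z$ and the vertices it separates from $\rho$ have total supply greater than $U|Z|$. Then $|Z|<p$. Since $U\ge\max\mu$, the graph $X-Z$ is disconnected. Its smallest component $S$ has at most $|Z||S|$ leaving edges, so it is $p$-sparse.

Otherwise take an integral minimum-cost flow, with unit cost on each edge. The dual program is
$$\max\ \sum_v\mu(v)\phi(v)-U\sum_v y(v),$$
subject to $y\ge0$, $\phi(\rho)=y(\rho)=0$, and
$$\phi(v)-y(v)\le1+\phi(u)\qquad(v\ne\rho,\ u\sim v).$$
Take an integral optimal solution in which $\phi$ is pointwise largest for the given $y$. Put $\psi=\phi-y$ and $h=\max\psi$. Then $\psi(v)=1+\min_{u\sim v}\phi(u)$ for $v\ne\rho$.

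If $\phi(v)>h$, lower both $\phi(v)$ and $y(v)$ by $\phi(v)-h$. This preserves $\psi$ and feasibility, and it does not lower the objective because $U\ge\mu(v)$. So we may assume $\phi\le h$. The optimum is nonnegative, and hence
$$\sum_v y(v)\le Mh/U\le ph/8 .$$
By complementary slackness, flow moves from $v$ to $u$ only if $\psi(v)=1+\phi(u)>\psi(u)$. It remains to bound $h$.

For $1\le t\le h-2$, define
$$A_t=\{v:\psi(v)\le t\},\qquad Z_t=\{v: y(v)>0,\ \psi(v)\le t\le\phi(v)\}.$$
Let $a_t=\min\{|A_t|,\,k-|A_t|\}$, and let $k_j$ be the number of vertices with $\psi=j$. A vertex $v$ lies in at most $2y(v)$ of the sets $Z_t$. Thus at most $h/2$ values of $t$ have $|Z_t|>p/2$. Call the other values good.

Let $t$ be good, and consider an edge from $u\in A_t\setminus Z_t$ to $v\notin A_t$. Since $t+1\le\psi(v)\le1+\phi(u)$, we must have $y(u)=0$, $\psi(u)=t$ and $\psi(v)=t+1$. There are therefore at most $k_tk_{t+1}$ such edges. In particular, a vertex with $\psi=h$ has no neighbor in $A_t\setminus Z_t$, so $k-|A_t|>p/2$. Also $|A_t|>p$, because $A_t$ contains the neighbors of $\rho$. Hence $a_t>p/2$.

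Let $S$ be the smaller of $A_t\setminus Z_t$ and $X\setminus A_t$. Then $|S|\ge a_t/2$, and at most $k_tk_{t+1}+p|S|/2$ edges leave $S$. If $S$ is $p$-sparse, return it. Otherwise $k_tk_{t+1}>pa_t/4$, so
$$k_t+k_{t+1}\ge\sqrt{pa_t}.$$

List the good values with $|A_t|\le k/2$ as $t_1<t_2<\cdots$. The last inequality gives
$$a_{t_{i+1}}\ge a_{t_{i-1}}+\sqrt{pa_{t_{i-1}}}\ge\Big(\sqrt{a_{t_{i-1}}}+\tfrac13\sqrt p\Big)^2 .$$
The list therefore has at most $2+6\sqrt{k/(2p)}\le7\sqrt{k/p}$ terms. The same argument in decreasing order bounds the number of good values with $|A_t|>k/2$. Thus $h-2\le h/2+14\sqrt{k/p}$, which gives $h\le32\sqrt{k/p}$. ∎

**Lemma 3.2.** *Let $X$ be a simple graph with $k\ge2$ vertices and at most $m$ edges, and let $p>0$. In polynomial time one can find either a $p$-sparse set or a rooted spanning tree $T_X$ of depth at most $33\sqrt{k/p}$ with*
$$L_X\preceq C\,W\sqrt{k/p}\;L_{T_X}.$$
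*Here $W=(m/p+k)(1+\ln k)$ in general, and one may take $W=m/p+k\sqrt{k/p}$ if $p^2\ge2^{12}k\ln k$.*

*Proof.* If $X$ is disconnected or has a vertex of degree at most $p$, a $p$-sparse set is immediate. Otherwise fix a root $\rho$.

Suppose a tree has depth at most $h$ and all its branches have volume at most $W'$. For a branch $b$, let $\mathcal E_b(f)$ be the energy on its tree edges, including its edge to $\rho$. Cauchy–Schwarz gives $(f(v)-f(\rho))^2\le h\,\mathcal E_b(f)$ for $v\in b$. Hence
$$\mathcal E_X(f)\le2\sum_v\deg(v)\,(f(v)-f(\rho))^2\le2hW'\,\mathcal E_{T_X}(f).$$
It therefore suffices to obtain the stated depth with branch volumes $O(W)$. Whenever Lemma 3.1 returns a sparse set below, we return that set.

For the general bound, apply Lemma 3.1 with $\mu=\deg$ and $U=\lceil16m/p\rceil+k$. Then apply the confluent flow theorem to the arcs of $X-\rho$ that decrease $\psi$, with the neighbors of $\rho$ as sinks. The chosen arcs and the edges at $\rho$ form the required tree.

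Now suppose $p^2\ge2^{12}k\ln k$, so that $p\ge64$. We build a set $Y\not\ni\rho$ and assign every vertex to a neighbor in $Y$. At each step, add to $Y$ a vertex $w\notin Y\cup\{\rho\}$ with the most unassigned neighbors. Assign these neighbors to $w$ one at a time, until none remain or their volume exceeds $64m/p$.

At most $p/32$ steps end because of the volume limit. While $|Y|\le p/8$, every vertex has at least $p/2$ neighbors outside $Y\cup\{\rho\}$. By averaging, each other step assigns at least a fraction $p/(2k)$ of the unassigned vertices. There are at most $1+(2k/p)\ln k\le p/32$ such steps. The process thus ends with $|Y|\le p/16$.

Apply Lemma 3.1 with unit supplies on $Y$ and $U=1$. It gives paths from the vertices of $Y$ to $\rho$, disjoint except at $\rho$, each of length at most $32\sqrt{k/p}$. Attach each remaining vertex to its assigned neighbor. Every branch has volume at most $64m/p+k+32k\sqrt{k/p}$. ∎

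### 3.2. Joining the trees

For a vertex set $Z$, write $T/Z$ for the graph obtained from $T$ by identifying the vertices of $Z$.

**Lemma 3.3.** *Let $F$ be a spanning forest of $G$ with rooted trees. Suppose a nonempty collection of these trees is called anchored, with root set $Z$ and depths at most $D_1$. Call the other trees free, and suppose their depths are at most $D_2$. Let $E_\circ$ be the set of edges that leave a free tree. Let $E_\times$ be any set of edges each of which lies in $E_\circ$ or has both ends in anchored trees. Then $F$ extends to a spanning tree $T$ with*
$$\sum_{uv\in E_\times}\operatorname{dist}_{T/Z}(u,v)\le\tau:=2D_1|E_\times|+\Lambda(1+4D_2)|E_\circ| .$$
*Moreover, let $L_\times$ be the Laplacian of $E_\times$. On $\mathbf 1^\perp$, the eigenvalues of $L_T^{-1}L_\times$ other than the largest $|Z|-1$ sum to at most $\tau$.*

*Proof.* Contract each free tree to a node, and contract all anchored trees to one node. Take a low-stretch tree of the resulting multigraph, whose edge set is $E_\circ$. Its edges together with $F$ form a forest. Extend this forest to a spanning tree $T$.

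Suppose the ends of an edge of $E_\circ$ are $j\ge1$ steps apart in the low-stretch tree. The corresponding path meets $j+1$ nodes, at most one of them anchored. The distance in $T/Z$ is therefore at most
$$j+2D_2(j+1)+2D_1\le2D_1+(1+4D_2)j .$$
An edge with both ends anchored has distance at most $2D_1$. Summing proves the first claim.

The functions that are constant on $Z$ have codimension $|Z|-1$. On this subspace, the trace of $L_\times$ relative to $L_T$ is the sum over $uv\in E_\times$ of the effective resistance between $u$ and $v$ in $T/Z$. Resistance is at most distance, so the second claim follows from eigenvalue interlacing. ∎

### 3.3. Adding edges without weights

The next lemma is the lower barrier argument of [4], used without weights as in [2] and started from a given matrix as in [9].

**Lemma 3.4.** *Let $A\succ0$ and $B=\sum_{i=1}^Nb_ib_i^T$, where $N\ge1$. Suppose that the eigenvalues of $A^{-1}B$, apart from the largest $\lfloor s/4\rfloor$, sum to at most $\tau$. Then a greedy algorithm finds a set $S$ of at most $s-1$ indices with*
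$$B\preceq\Big(2+\frac{4(N+\tau)}s\Big)(A+B_S),\qquad B_S=\sum_{i\in S}b_ib_i^T .$$

*Proof.* Put $\delta=1/(2N+2\tau)$ and $\lambda=s\delta/2$. When $S$ has $t$ elements, let
$$R=B-B_S,\qquad P=A+\lambda B+B_S-t\delta R .$$
We maintain
$$P\succ0,\qquad \operatorname{tr}(P^{-1}R)\le N+2\tau=1/\delta-N. \tag{3.1}$$
At $t=0$, an eigenvalue $x$ of $A^{-1}B$ contributes $x/(1+\lambda x)\le\min\{x,1/\lambda\}$ to this trace. The trace is thus at most $\tau+s/(4\lambda)=N+2\tau$.

If all indices have been selected, the lemma is trivial. Otherwise (3.1) gives $P'=P-\delta R\succ0$. Let $\alpha_j$ be the eigenvalues of $P^{-1}R$. Those of $P'^{-1}R$ are $\beta_j=\alpha_j/(1-\delta\alpha_j)$, so passing from $P$ to $P'$ raises the trace by $\Delta=\delta\sum\alpha_j\beta_j$. By Cauchy–Schwarz,
$$\Delta^2\le\delta^2\Big(\sum\alpha_j\Big)\sum\alpha_j\beta_j^2\le\delta\sum\alpha_j\beta_j^2 .$$
Consequently
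$$\sum\beta_j^2=\sum\alpha_j\beta_j+\delta\sum\alpha_j\beta_j^2\ge\Delta\Big(\frac1\delta+\Delta\Big)\ge\Delta\Big(N+\sum\beta_j\Big).$$

By the Sherman–Morrison formula, adding $b_ib_i^T$ to $P'$ lowers the trace by
$$\frac{b_i^TP'^{-1}RP'^{-1}b_i}{1+b_i^TP'^{-1}b_i}.$$
Over $i\notin S$, the numerators sum to $\sum\beta_j^2$ and the denominators sum to at most $N+\sum\beta_j$. Some $i\notin S$ therefore lowers the trace by at least $\Delta$, and we add it to $S$. The new $P$ dominates $P'+b_ib_i^T$ and the new $R$ is dominated by the old one, so (3.1) persists.

At $t=s-1$, (3.1) gives $\delta R\preceq P$. This says $2\lambda R\preceq A+\lambda B+B_S$. Substituting $R=B-B_S$ yields $\lambda B\preceq A+(1+2\lambda)B_S$. ∎

### 3.4. Proof of Theorem 2.1

Let $E_\times$ be the set of edges between the pieces of Step 1. Suppose that $L_{G[X]}\preceq K L_{T_X}$ for every piece $X$, and that Lemma 3.3 is applied with $|Z|-1\le s/4$. Apply Lemma 3.4 on $\mathbf 1^\perp$, with $A=L_T$ and with the incidence vectors of the edges of $E_\times\setminus T$, if there are any. The result is an $s$-sparsifier with
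$$\kappa\le K+3+\frac{4(|E_\times|+\tau)}s. \tag{3.2}$$

If the parameters are not dense, anchor a single vertex. Then $K=0$ and $\tau\le\Lambda m$, so (3.2) gives $\kappa\le C\Lambda m/s$.

Now suppose they are dense. Splitting $S$ from a piece of size $k$ cuts at most $qn^{-1/3}k^{1/3}|S|$ edges. Since $|S|\le k/2$,
$$k^{4/3}-|S|^{4/3}-(k-|S|)^{4/3}\ge|S|\big(k^{1/3}-|S|^{1/3}\big)\ge\tfrac15k^{1/3}|S| .$$
The left sides, summed over all splits, total at most $n^{4/3}$. Hence
$$|E_\times|\le5qn. \tag{3.3}$$
A final piece of size $k$ has $\sqrt{k/p}=D(k/n)^{1/3}$. Its tree therefore has depth at most $33D(k/n)^{1/3}$, and $(m/p)\sqrt{k/p}=mD/q=\Phi$.

*Part (a).* The general bound of Lemma 3.2 and (2.1) give $K\le C\Phi\log n$. Anchor any one piece, and take $D_1=D_2=33D$. Then $\tau\le C\Lambda qnD$. By (2.1) and (3.2), $\kappa\le C\Phi(\log n+\Lambda)$.

*Part (b).* By part (a) we may assume that $n$ is large. For every piece,
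$$p^2/k\ge q^2/n=ms/n^2\ge\ln^7n,$$
so the second bound of Lemma 3.2 applies. It gives $K\le C(\Phi+nD^2)$, which is $O(\Phi)$ by (2.1).

Put $\sigma=\ln^6n$, and call a vertex heavy if its degree in $G$ is at least $n/\sigma$. Take a maximal set $Y$ of heavy vertices with pairwise disjoint neighborhoods. Then $|Y|\le\sigma$, and every heavy vertex is within distance two of $Y$.

Anchor the pieces that meet $Y$ or have more than $n/\sigma$ vertices. If there are none, anchor an arbitrary piece. There are at most $2\sigma\le s/4$ roots, because $s\ge\ln^7n$. Next perform two rounds. In each round, join every free piece adjacent to an anchored tree to one such tree by a single edge.

The anchored trees now have depth at most $D_1=167D$. The remaining free pieces have at most $n/\sigma$ vertices, so their depths are at most $D_2=33D/\ln^2n$. They contain no heavy vertex. Together with (3.3), this gives
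$$|E_\circ|\le\min\{5qn,\ n^2/\sigma\}\le\sqrt{5qn^3/\sigma}=\sqrt5\,qnD/\ln^3n .$$
Since $\Lambda\le C\ln^2n$, both $\Lambda|E_\circ|$ and $\Lambda D_2|E_\circ|$ are $O(qnD)$. Thus $\tau=O(qnD)$, and (3.2) gives $\kappa=O(\Phi)$.

With the low-stretch algorithm of [1], every step is deterministic and takes polynomial time. ∎

## 4. Lower Bounds

Attaching pendant vertices to a graph does not decrease the least condition number of its $s$-sparsifiers, since every sparsifier must keep the pendant edges. In Theorem 2.2 we have $n-1\le m/2$. It is therefore enough to construct graphs with at most $n$ vertices and at most $m/2$ edges.

### 4.1. Layered graphs

A **layered graph** has vertex classes $V_0,\dots,V_J$. The classes $V_{i-1}$ and $V_i$ are joined by a biregular bipartite graph with $e_i\ge1$ edges, called a block, and there are no other edges. We require every layer to be completely joined to at least one adjacent layer. Such a graph is connected.

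Write $\langle f\rangle_i$ and $\operatorname{Var}_i f$ for the mean and variance of $f$ on $V_i$. The ends of a random edge of a block are uniformly distributed, and they are independent if the block is complete. Hence, for real or vector-valued $f$,
$$\mathcal E_G(f)\ge\sum_ie_i\big\|\langle f\rangle_i-\langle f\rangle_{i-1}\big\|^2,\qquad \mathcal E_G(f)\ge e\operatorname{Var}_if. \tag{4.1}$$
The second inequality holds whenever $V_i$ belongs to a complete block with $e$ edges.

Our examples have a dense block at each end, shielded by a narrow layer. A sparsifier must either reach a dense block along a few long paths, or spread its spare edges over the whole length of the graph.

**Proposition 4.1.** *Let $G$ be a layered graph with $J=3h+4$, where $h\ge1$. Suppose that $e_1,e_J\ge M$ and $|V_2|,|V_{J-2}|\le z$. Put $\gamma=\min_ie_i$ and $\Gamma=(\sum_i1/e_i)^{-1}$. Then every $s$-sparsifier $H$ satisfies*
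$$\kappa(G,H)\ge\frac1{2000}\min\left\{\frac{Mh}{z+s},\ \max\Big\{\frac{\Gamma h}s,\ \gamma\min\Big(1,\frac hs\Big)\Big\}\right\}.$$

*Proof.* Write $\kappa=\kappa(G,H)$ and assume that
$$\kappa<\frac{Mh}{2000(z+s)}. \tag{4.2}$$

*Step 1: the structure of $H$.* Let $T$ be a spanning tree of $H$. Mark the ends of the at most $s-1$ edges of $H\setminus T$. Also mark a vertex whose deletion leaves at most half of $V_0$ in each component of $T$, and a vertex that does the same for $V_J$. Let $T_0$ be the smallest subtree containing the marked vertices. Let $R$ consist of the marked vertices and the vertices of degree at least three in $T_0$.

Then $|R|<4s$, and $R$ divides $T_0$ into fewer than $4s$ paths, which we call arcs. Call the components of $H-R=T-R$ parts. At most two edges of $H$ leave a part, since otherwise the part would contain a branching vertex of $T_0$. Each part contains at most half of $V_0$ and at most half of $V_J$.

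Delete a middle edge from each arc. Every tree of the resulting forest $F$ contains exactly one vertex of $R$, which we take as its root. Let $\rho(v)$ be the root of the tree containing $v$.

For a real function $g$ vanishing on $R$, define $\widehat g(v)=g(v)\mathbf e_P$ for $v$ in the part $P$, and $\widehat g=0$ on $R$. Here the $\mathbf e_P$ are orthonormal vectors. Then $\mathcal E_H(\widehat g)=\mathcal E_H(g)$. If no part contains more than half of $V_i$, Cauchy–Schwarz gives $\|\langle\widehat g\rangle_i\|^2\le\frac12\langle g^2\rangle_i$, and so
$$\operatorname{Var}_i\widehat g\ge\tfrac12\langle g^2\rangle_i. \tag{4.3}$$

*Step 2: each end has nearby roots.* Color the paths in $F$ that lead to the roots from the vertices of $V_2$ and from the ends of the deleted edges. There are at most $z+8s$ such paths. Let $g(v)$ be the number of colored edges between $v$ and $\rho(v)$, truncated at $h$.

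Within $F$, the function $g$ changes only on the $h$ edges of each colored path nearest its root. It changes by at most one across a deleted edge, and it vanishes at both ends of each edge of $H\setminus T$. Thus $\mathcal E_H(g)\le(z+12s)h$.

If $v\in V_0$ and $\rho(v)$ lies beyond layer $h+2$, then the path from $v$ to $\rho(v)$ meets $V_2$, so $g(v)=h$. If this held for half of $V_0$, then (4.1) and (4.3) would give $Mh^2/4\le\kappa(z+12s)h$, contrary to (4.2). So at least half of $V_0$ has its root in a layer of index at most $h+2$. By symmetry, at least half of $V_J$ has its root in a layer of index at least $2h+2$.

*Step 3: a function of small energy.* For $h+2\le t\le2h+1$, define $f_t$ on $R$ to be $0$ in layers up to $t$ and $1$ beyond. Extend it linearly along arcs, and make it constant on each subtree hanging from $T_0$.

An arc of length $j$ contributes $1/j$ to $\mathcal E_H(f_t)$ for at most $j$ values of $t$, and otherwise contributes nothing. The same holds with $j=1$ for each edge of $H\setminus T$. So one of these $h$ functions, say $f$, has
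$$\mathcal E_H(f)\le5s/h .$$
Since $|f(v)-f(\rho(v))|\le\frac12$, Step 2 gives $\langle f\rangle_0\le\frac34$ and $\langle f\rangle_J\ge\frac14$.

The function $g=\min(f,1-f)$ vanishes on $R$ and has $\mathcal E_H(g)\le\mathcal E_H(f)$. Suppose that no part contains more than half of $V_i$, and that $V_i$ belongs to a complete block with at least $2000\kappa s/h$ edges. Then (4.1) and (4.3) give $\operatorname{Var}_if\le1/400$ and $\langle g^2\rangle_i\le2/400$. Hence
$$\min\{\langle f\rangle_i,\,1-\langle f\rangle_i\}\le\langle g\rangle_i+\sqrt{\operatorname{Var}_if}<\tfrac18. \tag{4.4}$$
By (4.2), this applies to $i=0$ and $i=J$. Therefore $\langle f\rangle_0<\frac18$ and $\langle f\rangle_J>\frac78$. Now (4.1) and Cauchy–Schwarz give $\mathcal E_G(f)\ge\frac9{16}\Gamma$, so $\kappa\ge9\Gamma h/(80s)$.

*Step 4: $f$ cannot change gradually.* Suppose in addition that $\kappa<\gamma\min(1,h/s)/2000$. Fix a part, and let $\theta_i$ be the fraction of $V_i$ that it contains. Applying (4.1) to its indicator function gives
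$$\theta_i(1-\theta_i)\le10^{-3},\qquad(\theta_i-\theta_{i-1})^2\le10^{-3}.$$
Since $\theta_0\le\frac12$, it follows that $\theta_i\le\frac12$ for every $i$. Thus (4.4) holds in every layer. But (4.1) also gives $|\langle f\rangle_i-\langle f\rangle_{i-1}|\le1/20$. The means therefore cannot pass from below $\frac18$ to above $\frac78$, a contradiction. ∎

### 4.2. Proof of Theorem 2.2

Since $\kappa\ge1$, we may assume $n\ge100$.

*Case 1: $s\ge\min\{d^{1/3},(n^2/d)^{1/5}\}$.* Put
$$q_0=\sqrt{d\min(s,d)},\qquad h_0=\min\{d/q_0,\ \sqrt{n/q_0}\}.$$
Checking $s\le d$ and $s>d$ separately gives
$$1\le h_0\le s,\qquad \frac{nq_0h_0}s=\Phi,\qquad\frac{mh_0}{q_0+s}\ge\frac\Phi2. \tag{4.5}$$

Let $a$ be the largest power of $4$ not exceeding $n/100$, and let $z$ be the largest power of $4$ not exceeding $\min(q_0,a)$. Put $Q=\sqrt{az}$, $b=\min(\lfloor d\rfloor,a)$ and $h=\lceil2h_0\rceil$. Take layers of sizes
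$$b,\ a,\ z,\ a,\ \underbrace{Q,\dots,Q}_{3h-3},\ a,\ z,\ a,\ b .$$
Make all blocks complete except the two at the ends of the middle run. For each of these use $Q/z$ disjoint copies of $K_{Q,z}$, with the sides of size $Q$ in the layer of size $a$.

The two end blocks have $ab\ge az$ edges, and every other block has $az$ edges. There are at most $8a+9h_0Q\le n$ vertices and at most $2ab+11h_0az\le m/2$ edges. Moreover $M=ab\ge cm$, $\gamma=az\ge cnq_0$ and $z\le q_0$. Proposition 4.1 and (4.5) give $\kappa=\Omega(\Phi)$.

*Case 2: $s\le n/d^2$.* For positive integers $Q\le h$, join two vertices $u,v$ by two internally disjoint strips. Each strip has layers of sizes
$$1,\ Q^2,\ \underbrace{Q,\dots,Q}_{h},\ Q^2,\ 1,$$
with all blocks complete. This graph has at most $8Qh$ vertices and at most $10Q^2h$ edges. Spreading a flow uniformly over each block shows that every $u$–$v$ cut in a strip has at least $Q^2$ edges.

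In any spanning tree, the $u$–$v$ path lies in one strip and has length at least $h$. Let $f$ rise linearly from $0$ to $1$ along this path and be constant on the subtrees hanging from it. Its energy in the tree is at most $1/h$. On the other strip, $f$ is the indicator of a $u$–$v$ cut. So every spanning tree has $\kappa\ge Q^2h$.

Glue $s$ copies of this graph at $u$. An $s$-sparsifier has at most $s-1$ independent cycles, so it restricts to a spanning tree on some copy. Extending $f$ by zero shows that $\kappa\ge Q^2h$.

If $n/(sd)\ge40$, take $Q=\lceil d/40\rceil$ and $h=\lfloor n/(20sd)\rfloor$. Then $Q\le h$, the graph has at most $n$ vertices and $m/2$ edges, and $Q^2h\ge m/(40^3s)$. If $n/(sd)<40$, then $d<40$ and $m/s<40^3$, so there is nothing to prove. ∎

### 4.3. Spanning trees

**Corollary 4.2.** *Every connected simple graph on $n$ vertices has a spanning tree with $\kappa\le Cn^{7/4}\log n$. For some such graphs, every spanning tree has $\kappa\ge cn^{5/3}$.*

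*Proof.* The first statement is Theorem 2.1(a) with $m=n^2$ and $s=1$. For the second, let $n$ be large. Use the sequence of layers from Case 1, with all blocks complete and
$$a=b=\lfloor n/100\rfloor,\quad z=\lceil\sqrt n\rceil,\quad h=\lceil n^{1/6}\rceil,\quad Q=\lfloor n/(10h)\rfloor .$$
Then $M=\Omega(n^2)$ and $\Gamma=\Omega(n^{3/2})$. Both $Mh/(z+1)$ and $\Gamma h$ are $\Omega(n^{5/3})$, and Proposition 4.1 applies. ∎

## 5. Comparison with Other Methods

### 5.1. Column selection and weighted graphs

For $2\le s\le n$, the bound of [2] is $O(nm/s^2)$. The first term of $\Phi$ saves a factor $n/s$, apart from the logarithm. For dense parameters, the second term saves a further factor $(m^3/(n^5s))^{1/4}$.

No method that applies to all weighted graphs, keeping their weights, can achieve this second saving. Take a complete bipartite graph with $\Theta(m)$ edges of weight one, and add a star of very heavy edges spanning each side. Once the weights are large enough, an optimal sparsifier keeps both stars. It then keeps at most $s$ of the other edges, so $\kappa=\Omega(m/s)$.

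### 5.2. Spanning tree congestion

The congestion of a spanning tree is the size of its largest fundamental cut, and it is a lower bound on $\kappa$. Chandran, Cheung and Issac [5] showed that its optimal worst-case order for simple graphs is $\sqrt{mn}$. Two ideas used here have precedents in their work. One is to divide a well-connected graph into many light branches. The other is to force a large cut by joining a small separator completely to large sets.

The condition number also depends on the lengths of tree paths, which is why Lemma 3.1 must control depth. Corollary 4.2 shows that its worst-case order is polynomially larger than the $n^{3/2}$ that holds for congestion.

## 6. Conclusion

For simple unweighted graphs and $n^{1/5}\le s\le n$, the optimal worst-case condition number of an $s$-sparsifier is $\Theta(n^{7/4}s^{-3/4})$, and it is attained in polynomial time. When the number of edges is also bounded, Theorems 2.1 and 2.2 determine the optimum to within $O(\log n)$ outside the window (2.2).

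We have not determined the optimum inside that window. In particular, the exponent for spanning trees of dense simple graphs lies between $5/3$ and $7/4$, and its value remains open.

## References

[1] I. Abraham and O. Neiman. Using petal-decompositions to build a low stretch spanning tree. *SIAM J. Comput.* 48, 2019.

[2] D. G. Anderson, M. Gu and C. Melgaard. An efficient algorithm for unweighted spectral graph sparsification. arXiv:1410.4273, 2014.

[3] H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34, 2013.

[4] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[5] L. S. Chandran, Y. K. Cheung and D. Issac. Spanning tree congestion and computation of generalized Győri–Lovász partition. *ICALP*, 2018.

[6] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM* 54, 2007.

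[7] M. Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.

[8] A. Jambulapati and A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. arXiv:2011.08806, 2020.

[9] A. Kolla, Y. Makarychev, A. Saberi and S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. *STOC*, 2010.

[10] I. Kozyrev and A. Osinsky. Subset selection for matrices in spectral norm. arXiv:2507.20435, 2025.

[11] D. A. Spielman and J. Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.
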